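\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{a4wide}
\allowdisplaybreaks

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newcommand{\1}{{\mathbf{1}}}
\newcommand{\RR}{{\mathbb{R}}}
\newcommand{\BB}{{\mathbb{B}}}
\newcommand{\UU}{{\mathbb{U}}}
\newcommand{\cV}{{\mathcal{V}}}
\newcommand{\cK}{{\mathcal{K}}}
\newcommand{\cQ}{{\mathcal{Q}}}
\newcommand{\dd}{{\mathrm{d}}}
\newcommand{\JKL}{J_\text{\rm K-L}}
\newcommand{\Ex}{{\mathbf{E}}}
\newcommand{\Pb}{{\mathbf{P}}}

\begin{document}
\title{On the monotone signal fronts which admit a limit law under misspecification}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The arrival time of a Poisson signal is estimated by maximizing a wrong
likelihood. The front of the theoretical signal is an arbitrary nondecreasing
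function, the real intensity is continuous and positive, and the
Kullback-Leibler divergence has a unique, quadratic minimum. We find the exact
order of the error of the pseudo MLE for every such front. We then prove a
three types theorem: the log-likelihood ratio statistic has a nondegenerate
limit law, under some affine normalization, if and only if a weighted
$L^2$-modulus of the front varies regularly, and the limit is then that of a
regular, a cusp-type or a change-point model. For the estimator taken alone,
we obtain necessary and sufficient conditions for asymptotic normality and for
convergence to Chernoff's law. For concave fronts $\psi$ with $-\psi''$
log-convex near the arrival time, we determine all the limit laws of the
estimator and the fronts attracted to each of them.
\end{abstract}

\section{Introduction}

A likelihood is written for a model, and the data need not come from that
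model. Huber~\cite{Hub67} showed that for smooth models the damage is limited.
The maximum likelihood estimator (MLE) tends to the minimizer of the
Kullback-Leibler divergence, keeps the rate $n^{-1/2}$ and remains
asymptotically normal (see also~\cite{Wh82}, and~\cite{Kut09} for Poisson
processes). The models used to estimate the arrival time of a signal are often
not smooth, and for them misspecification changes both the rate and the limit
law.

Three kinds of theoretical fronts have been studied: a)~smooth ones, b)~cusps
$x^\kappa$ with $0<\kappa<1/2$, and c)~jumps. When the divergence has a
quadratic minimum, the respective errors are of order
\[
\text{a)}\ n^{-1/2},\qquad\text{b)}\ n^{-1/(3-2\kappa)},\qquad
\text{c)}\ n^{-1/3}.
\]
In case~c) the limit is Chernoff's law~\cite{Ch64}; see~\cite{CKT18,SBK16} and
the general theory of~\cite{KP90}. Case~b) is due to Chernoyarov, Dachian and
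Kutoyants, who treated signals in white noise in~\cite{CDK18} and Poisson
signals with a misspecified level in~\cite{CDK22}. Their limit is the point of
maximum of a fractional Brownian motion minus a parabola. The
paper~\cite{CDK22} is our starting point.

Each of these results assumes a particular local form of the front. They do not
say whether the three cases are examples or a complete list, nor what is
necessary for Huber's conclusion to survive. We study these questions for an
\emph{arbitrary nondecreasing theoretical front}. It may have infinitely many
cusps and jumps, a singular continuous part, or an order which changes from
one scale to another. We assume that the real intensity is continuous and
positive and that the divergence has a unique, quadratic minimum. The answers
are expressed through one function $V(u)$, comparable to the squared Hellinger
distance between two theoretical intensities shifted by $u$.

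Theorem~\ref{T1} gives the exact order of the error. It also shows that the
log-likelihood ratio statistic has a limit law if and only if $V$ varies
regularly at zero, and that its only possible limits are those of the cases
a)--c). Theorem~\ref{T2} shows that the estimator is asymptotically normal if
and only if $V(u)/u^2$ varies slowly, and that it is attracted to Chernoff's
law if and only if $V(u)/u$ does. Theorem~\ref{T3} finds all the limit laws of
the estimator for concave fronts $\psi$ with $-\psi''$ log-convex near zero. In
this class the theorem of~\cite{CDK22} has a converse: a non-normal limit law
exists only if $\psi(x)$ equals $x^\kappa$ times a slowly varying function,
with $0\leq\kappa<1/2$.

These statements follow the pattern of Gnedenko's theorem on
maxima~\cite{Gn43}. The closest results for estimators that we know are
Smirnov's classification for quantiles~\cite{Sm49} and its extension to convex
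criteria by Ferger~\cite{Fe25}. There the limit law displays the local shape of
the \emph{mean} of the criterion. Here the mean is a parabola, and the unknown
is the \emph{covariance} of the noise. If the whole likelihood ratio process
were assumed to converge, Lamperti's argument~\cite{La62} would identify this
covariance. We assume only the convergence of one real random variable, so we
have an inverse problem to solve.

We solve it through the tails of the limit law. The variational description of
such Gaussian tails is classical; see~\cite{MMNU06}, and~\cite{Mo97} for tail
estimates in the related setting of the Burgers equation. For the estimator it
leads to an obstacle problem, from whose value we recover the covariance. The
reflection identity used at that step is adapted from Krein's continuous
analogue of the Szeg\H{o} recursion~\cite{Kr55}.

\section{Limit laws of the pseudo MLE and of the likelihood ratio}

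We observe $n$ independent Poisson processes $X^{(n)}=(X_1,\ldots,X_n)$ on
$[0,\tau]$. Their common \emph{real} intensity $\lambda_*$ is continuous and
strictly positive. The \emph{theoretical} intensity is
\[
\lambda(\vartheta,t)=S\,\psi(t-\vartheta)+\lambda_0,\qquad
\vartheta\in\Theta=[\alpha,\beta]\subset[0,\tau-\delta],
\]
where $S,\lambda_0,\delta>0$. The \emph{front} $\psi$ is any nondecreasing
right-continuous function equal to $0$ on $(-\infty,0)$ and to $1$ on
$[\delta,\infty)$. The pseudo likelihood
\[
L(\vartheta)=\exp\biggl\{\sum_{j=1}^n\int_0^\tau\ln\lambda(\vartheta,t)\,
\dd X_j(t)-n\int_0^\tau[\lambda(\vartheta,t)-1]\,\dd t\biggr\}
\]
is upper semicontinuous. The pseudo MLE (p-MLE) $\hat\vartheta_n$ is any
measurable point of maximum of $L$ on $\Theta$. The Kullback-Leibler divergence
is the continuous function
\[
\JKL(\vartheta)=\int_0^\tau\Bigl[\lambda(\vartheta,t)-\lambda_*(t)
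-\lambda_*(t)\ln\frac{\lambda(\vartheta,t)}{\lambda_*(t)}\Bigr]\dd t .
\]

\noindent\textbf{Condition $\cQ$.} \emph{The function $\JKL$ has a unique point
of minimum $\hat\vartheta$ on $\Theta$, this point is interior, and for some
$D\in(0,\infty)$ we have
$\JKL(\vartheta)-\JKL(\hat\vartheta)\sim\frac D2(\vartheta-\hat\vartheta)^2$ as
$\vartheta\to\hat\vartheta$.}

\medskip
This condition holds in the model of~\cite{CDK22}, by Proposition~1 of that
paper. Proposition~\ref{P1} below shows that it holds for every theoretical
front and almost every admissible contamination of the level, provided the real
front is absolutely continuous. Along with the p-MLE we consider the
log-likelihood ratio statistic
\[
T_n=\ln L(\hat\vartheta_n)-\ln L(\hat\vartheta).
\]

Put $\ell(x)=\ln\bigl(1+S\psi(x)/\lambda_0\bigr)$, let
$\mu(\dd x)=\lambda_*(\hat\vartheta+x)^{1/2}\,\dd\ell(x)$ on $[0,\delta]$, and
define
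\begin{equation}\label{V}
V(u)=\int_\RR\mu\bigl((x,x+|u|]\bigr)^2\,\dd x
=\iint\bigl(|u|-|x-y|\bigr)_+\,\mu(\dd x)\,\mu(\dd y).
\end{equation}
The first expression shows that $\sqrt V$ is subadditive, and the second that
$V$ is convex. Hence
\begin{equation}\label{growth}
k\,V(u)\leq V(ku)\leq\lceil k\rceil^2\,V(u)\leq4k^2\,V(u),\qquad k\geq1 .
\end{equation}
Moreover $uV'(u+)\leq V(2u)-V(u)\leq3V(u)$, so $V(u)/u^3$ is nonincreasing for
$u>0$. The relations
\begin{equation}\label{phi}
nD^2\varphi_n^4=V(\varphi_n),\qquad\varepsilon_n=\frac1{nD\varphi_n^2}
\end{equation}
therefore define $\varphi_n>0$ and $\varepsilon_n$ uniquely, and
\begin{equation}\label{phibounds}
c\,n^{-1/2}\leq\varphi_n\leq C\,n^{-1/3},\qquad
1\leq\varphi_n/\varphi_{n+1}\leq1+1/n .
\end{equation}
Here and below $c$ and $C$ are positive constants whose values may change, and
$a\asymp b$ means $cb\leq a\leq Cb$.

For $\kappa\in[0,1/2]$, let $W^H$ be a standard two-sided fractional Brownian
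motion with $H=\kappa+1/2$. Denote by $\hat u_\kappa$ the point of maximum of
$W^H(u)-u^2/2$, and by $\hat m_\kappa$ the value of the maximum. The variable
$2^{-2/3}\hat u_0$ has Chernoff's law. The process $W^1$ is a random line, so
$\hat u_{1/2}$ is standard normal and $2\hat m_{1/2}$ has the $\chi^2_1$ law.

We say that a sequence $U_n$ \emph{has a limit law} $\zeta$ if
$(U_n-b_n)/a_n\Longrightarrow\zeta$ for some constants $a_n>0$ and $b_n$, and
$\zeta$ is not a constant. A positive function $f$ \emph{varies regularly} at
zero with index $p$ if $f(ks)/f(s)\to k^p$ as $s\downarrow0$ for all $k>0$, and
\emph{slowly} if $p=0$. We use the standard properties of such
functions~\cite{BGT87}.

\begin{theorem}\label{T1}
Let $\psi$ be any front and let Condition $\cQ$ hold. Then
$\Ex|\hat\vartheta_n-\hat\vartheta|^q\asymp\varphi_n^q$ as $n\to\infty$, for
every $q>0$. The statistic $T_n$ has a limit law if and only if $V$ varies
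regularly at zero. In that case the index of $V$ is $2\kappa+1$ for some
$\kappa\in[0,1/2]$, and
\begin{equation}\label{limit}
\Bigl(\frac{\hat\vartheta_n-\hat\vartheta}{\varphi_n},\ \varepsilon_nT_n\Bigr)
\Longrightarrow(\hat u_\kappa,\hat m_\kappa),
\end{equation}
with convergence of all moments.
\end{theorem}

The next two theorems make no assumption on $T_n$.

\begin{theorem}\label{T2}
Let $\psi$ be any front and let Condition $\cQ$ hold.
\begin{enumerate}[label=\roman*)]
\item If $\hat\vartheta_n$ has a limit law $\zeta$, then for some
$\kappa\in[0,1/2]$ we have $a_n=n^{-1/(3-2\kappa)+o(1)}$, and
$-\ln\Pb(|\zeta-\Ex\zeta|>x)$ varies regularly at infinity with index
$3-2\kappa$.
\item The p-MLE has a normal limit law if and only if $V(u)/u^2$ varies slowly
at zero.
\item It has Chernoff's limit law if and only if $V(u)/u$ varies slowly at
zero.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{T3}
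Let Condition $\cQ$ hold. Suppose that $\psi$ is concave on $[0,\infty)$, and
that $-\psi''$ exists and is positive and log-convex on some interval
$(0,\delta_0)$. Then $\hat\vartheta_n$ has a limit law if and only if one of
the following holds:
\begin{enumerate}[label=\textup{(\Alph*)}]
\item $\psi$ varies regularly at zero with an index $\kappa\in[0,1/2)$;
\item $\psi(0)=0$ and $\int_u^\delta\psi'(x)^2\,\dd x$ varies slowly at zero.
\end{enumerate}
In these cases~\eqref{limit} holds, with $\kappa=1/2$ in case \textup{(B)}.
\end{theorem}

The shape condition of Theorem~\ref{T3} holds for the front $(x/\delta)^\kappa$
of~\cite{CDK22}. More generally, it holds for any front which on $[0,\delta]$ is
a positive mixture of the responses $1-e^{-sx}$, $s>0$. It does not imply
regular variation (see Section~\ref{S4}).

\begin{proof}[Proof of Theorems~\ref{T1}--\ref{T3}]
In general the likelihood ratio process has no limit, so we work with all its
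limit points. Let $\cV$ be the set of even convex functions $v$, with $v(0)=0$
and $v(1)=1$, for which there is a centered Gaussian process $Y_v$ with
\[
Y_v(0)=0,\qquad\Ex[Y_v(u)-Y_v(u')]^2=v(u-u'),\quad u,u'\in\RR .
\]
Every $v\in\cV$ satisfies~\eqref{growth}, and $\cV$ is compact for locally
uniform convergence. The paths of $Y_v$ can be taken continuous and $o(u^2)$ at
infinity (see the proof of Lemma~\ref{L2}). A continuous Gaussian process with
nondegenerate increments has almost surely at most one point of maximum
\cite[Lemma~2.6]{KP90}. So we can define
\[
\xi_v=\operatorname*{arg\,max}_{u\in\RR}\,[Y_v(u)-u^2/2],\qquad
\eta_v=\max_{u\in\RR}\,[Y_v(u)-u^2/2].
\]
The law of $\xi_v$ is symmetric.

For $s>0$ write $v^{[s]}(u)=v(su)/v(s)$. This operation preserves $\cV$, and
$V^{[s]}\in\cV$ by~\eqref{V}. Let $\cK\subset\cV$ be the set of limit points of
$V^{[s]}$ as $s\downarrow0$. It is invariant under all the maps
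$v\mapsto v^{[s]}$. By~\eqref{phibounds}, it is also the set of limit points of
the sequence $v_n=V^{[\varphi_n]}$. The function $V$ varies regularly with
index $2H$ exactly when $\cK=\{|u|^{2H}\}$.

Let $\|\cdot\|_v$ be the Cameron-Martin norm of $Y_v$, and put
\begin{align*}
I_v(x)&=\inf\bigl\{\|h\|_v^2:\ h(u)-u^2/2\text{ attains its maximum at }x\bigr\},\\
R_v(x)&=\inf_{u>0}\frac{(x^2+u^2/2)^2}{v(u)} .
\end{align*}
We need five lemmas, which are proved in the next section. Condition $\cQ$ is
assumed throughout.

\begin{lemma}\label{L1}
If $v_n\to v$ along a subsequence, then along this subsequence
$\bigl((\hat\vartheta_n-\hat\vartheta)/\varphi_n,\ \varepsilon_nT_n\bigr)
\Longrightarrow(\xi_v,\eta_v)$, with convergence of all moments.
\end{lemma}

\begin{lemma}\label{L2}
Let $G$ stand for $I$ or $R$. The function $v\mapsto G_v(1)$ is finite,
positive and continuous on $\cV$, and
\begin{equation}\label{scaling}
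G_v(sx)=\frac{s^4}{v(s)}\,G_{v^{[s]}}(x),\qquad s,x>0 .
\end{equation}
As $x\to\infty$, uniformly in $v\in\cV$,
\begin{equation}\label{tails}
-2\ln\Pb(|\xi_v|>x)\sim I_v(x),\qquad-2\ln\Pb(\eta_v>x^2)\sim R_v(x).
\end{equation}
The variables $\xi_v$ and $\eta_v$ are not constant, and their moments are
continuous in $v$.
\end{lemma}

\begin{lemma}\label{L3}
Suppose that $\hat\vartheta_n$ has a limit law $\zeta$ and put $G=I$, or that
$T_n$ has a limit law $\zeta$ and put $G=R$. Then there is $p\in[2,3]$ such
that
\begin{equation}\label{power}
G_w(x)=G_w(1)\,x^p\quad\text{and}\quad w(x)\asymp x^{4-p}
\end{equation}
for all $w\in\cK$ and $x>0$, with absolute constants. In the first case,
moreover, $a_n\asymp\varphi_n$, and $-\ln\Pb(|\zeta-\Ex\zeta|>x)$ varies
regularly at infinity with index $p$.
\end{lemma}

\begin{lemma}\label{L4}
Let $w\in\cV$ be of class $C^3$ on $(0,\infty)$, with $-w'''$ positive,
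nonincreasing and log-convex. If $I_w(x)=I_w(1)\,x^{3-2\kappa}$ for all $x>0$,
where $0<\kappa<1/2$, then $w(u)=|u|^{2\kappa+1}$.
\end{lemma}

\begin{lemma}\label{L5}
Let $\psi$ be concave on $[0,\infty)$.
\begin{enumerate}[label=\roman*)]
\item The function $V$ varies regularly with index $2\kappa+1<2$ if and only if
\textup{(A)} holds with this $\kappa$. It varies regularly with index $2$ if
and only if \textup{(B)} holds.
\item If $\psi$ is as in Theorem~\ref{T3}, $\psi(0)=0$ and $\psi'\notin L^2$,
then every $w\in\cK$ is of class $C^3$ on $(0,\infty)$, and $-w'''$ either
vanishes identically or is positive, nonincreasing and log-convex.
\end{enumerate}
\end{lemma}

\emph{Theorem~\ref{T1}.} Every subsequence contains a further one along which
$v_n$ tends to some $v$. Along the latter,
$\varphi_n^{-q}\Ex|\hat\vartheta_n-\hat\vartheta|^q\to\Ex|\xi_v|^q\in(0,\infty)$.
This gives the order of the error. If $V$ varies regularly, its index lies in
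$[1,2]$ by~\eqref{growth}, and Lemma~\ref{L1} gives~\eqref{limit}.

Conversely, let $T_n$ have a limit law and take $w\in\cK$. By Lemma~\ref{L3},
\[
w(u)\leq\frac{(x^2+u^2/2)^2}{R_w(1)\,x^p},\qquad x,u>0 .
\]
For each $x$, equality holds at some $u(x)>0$, because the infimum defining
$R_w(x)$ is attained. For fixed $u$, the right-hand side has a unique minimum
in $x$. It lies at $x=c_pu$, where $c_p^2=p/(8-2p)$, and its value is
$Cu^{4-p}$. Equality is thus possible only if $x=c_pu(x)$. Hence $u(x)$ takes
all positive values, and $w(u)=Cu^{4-p}$ for $u>0$, where $C=w(1)=1$. Since $p$
does not depend on $w$, the function $V$ varies regularly.

\emph{Theorem~\ref{T2}.} Let $\hat\vartheta_n$ have a limit law, and write the
number $p$ of Lemma~\ref{L3} as $3-2\kappa$. For fixed $k>1$, all limit points
of $V(ks)/V(s)$ as $s\downarrow0$ lie in $[ck^{4-p},Ck^{4-p}]$. Iterating this
and letting $k\to\infty$, we get $V(s)=s^{4-p+o(1)}$. So
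$\varphi_n=n^{-1/p+o(1)}$, and i) follows.

Sufficiency in ii) and iii) is contained in Theorem~\ref{T1}. For necessity,
note that a normal limit has $p=2$, and that Chernoff's law has $p=3$, by
Lemma~\ref{L2} with $v(u)=|u|$. Take $w\in\cK$. By~\eqref{scaling}
and~\eqref{power},
\begin{equation}\label{ratio}
\frac{w(s)}{s^{4-p}}=\frac{I_{w^{[s]}}(1)}{I_w(1)},\qquad s>0 .
\end{equation}
The left-hand side has limits at $0$ and at $\infty$, one of which is its
infimum and the other its supremum. For $p=3$ this follows from convexity, and
for $p=2$ from the inequality $w(t)\leq\lceil t/s\rceil^2w(s)$. Both limits are
finite and positive by~\eqref{power}. Therefore $w^{[s]}\to|u|^{4-p}$ both as
$s\to0$ and as $s\to\infty$. By continuity of $v\mapsto I_v(1)$, the two limits
of~\eqref{ratio} coincide. So the ratio is constant, and $\cK=\{|u|^{4-p}\}$.

\emph{Theorem~\ref{T3}.} Sufficiency follows from Lemma~\ref{L5}\,i) and
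Theorem~\ref{T1}. Suppose that $\hat\vartheta_n$ has a limit law. If
$\psi(0)>0$, then (A) holds with $\kappa=0$. If $\psi(0)=0$ and $\psi'\in L^2$,
then (B) holds. In the remaining case it is enough, by Lemma~\ref{L5}\,i), to
show that $\cK=\{|u|^{4-p}\}$. For $p\in\{2,3\}$ this has just been done. For
$2<p<3$, the relation $w(u)\asymp u^{4-p}$ excludes $w'''\equiv0$. So
Lemma~\ref{L5}\,ii) allows us to apply Lemma~\ref{L4} to each $w\in\cK$.
\end{proof}

\section{Proofs of the lemmas}

We first check that Condition $\cQ$ describes the typical misspecification. The
admissible contaminations turn out to be those of~\cite{CDK22}, whatever the
fronts.

\begin{proposition}\label{P1}
Let $\psi$ be any front, and let
$\lambda_*(t)=(S+h)\,\psi_*(t-\vartheta_0)+\lambda_0$, where $\psi_*$ is an
absolutely continuous front and
$[\vartheta_0-\delta,\vartheta_0+\delta]\subset\Theta$. Then Condition $\cQ$
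holds for almost every $h>S/\ln(1+S/\lambda_0)-S-\lambda_0$.
\end{proposition}

\begin{proof}
For any continuous $\lambda_*$, Fubini's theorem gives
\begin{equation}\label{Jprime}
\JKL'(\vartheta)=\int_{[0,\delta]}\lambda_*(\vartheta+x)\,\dd\ell(x)-S .
\end{equation}
Here this reads $\JKL'(\vartheta)=(S+h)\,[\Psi(\vartheta)-y(h)]$, where
\[
\Psi(\vartheta)=\int_{[0,\delta]}\psi_*(\vartheta-\vartheta_0+x)\,\dd\ell(x),
\qquad y(h)=\frac{S-\lambda_0\ell(\delta)}{S+h}.
\]
The function $\Psi$ is absolutely continuous and nondecreasing, with
$\Psi(\vartheta_0-\delta)=0$ and $\Psi(\vartheta_0+\delta)=\ell(\delta)$. The
map $y$ is a diffeomorphism of the given half-line onto $(0,\ell(\delta))$. The
points at which $\Psi$ has no finite positive derivative are mapped by $\Psi$
onto a null set. If $y(h)$ is outside this null set, then $\JKL'$ is
nondecreasing, has a single zero, and has a finite positive derivative there.
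\end{proof}

\begin{proof}[Proof of Lemma~\ref{L1}]
We use the double normalization of~\cite{CKT18,CDK18,CDK22}. Put
$\vartheta_u=\hat\vartheta+\varphi_nu$ for
$u\in\UU_n=(\Theta-\hat\vartheta)/\varphi_n$, and let $\pi_n$ be the compensated
process $\sum_jX_j$. Then
\[
\varepsilon_n\ln\frac{L(\vartheta_u)}{L(\hat\vartheta)}=A_n(u)-B_n(u),
\]
where
\[
A_n(u)=\varepsilon_n\int_0^\tau[\ell(t-\vartheta_u)-\ell(t-\hat\vartheta)]\,
\dd\pi_n(t),\qquad
B_n(u)=n\varepsilon_n[\JKL(\vartheta_u)-\JKL(\hat\vartheta)].
\]
By Condition $\cQ$, $B_n(u)\to u^2/2$ locally uniformly, and $B_n(u)\geq cu^2$
on $\UU_n$.

For $s>0$ we have $A_n(u)-A_n(u+s)=\int f\,\dd\pi_n$ with
$f(t)=\varepsilon_n[\ell(t-\vartheta_u)-\ell(t-\vartheta_{u+s})]$. Its cumulant
of order $k\geq2$ is $n\int f^k\lambda_*\,\dd t$. Note that
$n\varepsilon_n^2V(\varphi_n)=1$. Since $\lambda_*$ is bounded above and below,
the variance is at most $Cv_n(s)$ whenever $u,u+s\in\UU_n$. Since $\lambda_*$
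is uniformly continuous, it equals $v_n(s)(1+o(1))$ for fixed $u$ and $s$.
Further, \eqref{V} gives $d\sup_x\mu((x,x+d])^2\leq V(2d)\leq4V(d)$, whence
\begin{equation}\label{supf}
\sup_tf(t)^2\leq C\,\frac{v_n(s)}{n\varphi_ns}.
\end{equation}
As $n\varphi_n\to\infty$, the cumulants of order $k\geq3$ of any linear
combination of values of $A_n$ tend to zero. So the finite-dimensional
distributions of $A_n$ converge to those of $Y_v$.

Fix $M\geq1$ and put $d_n=1/(Mn\varphi_n)$. For $d_n\leq s\leq1$ we have
$v_n(s)\leq s$, and $\sup f^2\leq CMs$ by~\eqref{supf}. The cumulant of order
$k$ is then at most $C_{k,M}s^{k/2}$. Hence, for even $q$,
\begin{equation}\label{incr}
\Ex|A_n(u+s)-A_n(u)|^q\leq C_{q,M}\,s^{q/2}.
\end{equation}
For large $n$, let $\bar A_n$ be the linear interpolation of $A_n$ on a uniform
partition of $\UU_n$ with step in $[d_n,2d_n]$. It satisfies~\eqref{incr} for
all $s\leq1$, so Kolmogorov's criterion applies to it. The process $A_n$ is the
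sum of a nonincreasing function and of a function with Lipschitz constant
$Cn\varepsilon_n\varphi_n$ (compare~\eqref{Jprime}). Thus on each cell $[a,b]$
of the partition
\[
|A_n-\bar A_n|\leq|\bar A_n(b)-\bar A_n(a)|+C\varepsilon_n/M ,
\]
where $C$ does not depend on $M$, and $\varepsilon_n$ is bounded
by~\eqref{phibounds}. As $M$ is arbitrary, $A_n$ is asymptotically
equicontinuous. So $A_n\Longrightarrow Y_v$ for the uniform norm on each
compact interval.

Taking $M=1$, we also see that the oscillation of $A_n$ on any interval of
length at most one has $L^q$-norm at most $C_q$. So $\sup_{|u|\leq N}|A_n(u)|$
has $L^q$-norm at most $C_qN$ for $N\geq1$, and
\[
\Pb\bigl(|\hat\vartheta_n-\hat\vartheta|\geq N\varphi_n\bigr)\leq
\sum_{i\geq0}\Pb\Bigl(\sup_{|u|\leq2^{i+1}N}A_n(u)\geq c\,4^iN^2\Bigr)
\leq C_qN^{-q}.
\]
The last two bounds also give $\Pb(\varepsilon_nT_n>N^2)\leq C_qN^{-q}$. The
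point and the value of the maximum over $[-N,N]$ are continuous functionals at
every continuous path with a unique point of maximum. Letting $N\to\infty$, we
obtain the joint convergence in law, and the tail bounds give the convergence
of moments.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{L2}]
The identity~\eqref{scaling} follows from the equality in law of
$Y_v(s\,\cdot)$ and $\sqrt{v(s)}\,Y_{v^{[s]}}$. The process
$Y_v(x)-Y_v(x-\cdot)$ has the law of $Y_v$, so
\begin{equation}\label{obstacle}
I_v(x)=\inf\bigl\{\|g\|_v^2:\ g(u)\geq xu-u^2/2\text{ for all }u\in\RR\bigr\}.
\end{equation}
Hence $I_v$ is convex and even, $I_v(0)=0$ and $I_v(1)\geq1/4$. For $N>0$, the
function $h(u)=\Ex[Y_v(u)Y_v(N+1)]$ satisfies $h(N+1)>\max_{[-N,N]}h$. So for
large $k$ the maximum of $kh(u)-u^2/2$ is attained outside $[-N,N]$. It follows
that $I_v$ is finite everywhere, and thus continuous and nondecreasing on
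$[0,\infty)$. Also $0<R_v(1)<\infty$ by~\eqref{growth}.

Let $\BB$ be the Banach space of continuous functions $y$ with $y(0)=0$ and
$y(u)=o(u^2)$ at infinity, with the norm $\sup|y(u)|/(1+u^2)$. Put
\[
N(y)=\sup_{k\in\mathbb Z}\ (1+|k|)^{-1/2}\sup_{k\leq u<u'\leq k+1}
\frac{|y(u')-y(u)|}{(u'-u)^{1/4}} .
\]
The sets $\{N\leq x\}$ are compact in $\BB$. Since $v(s)\leq s$ for $s\leq1$,
Kolmogorov's criterion gives $\sup_v\Ex N(Y_v)^8<\infty$. Fernique's inequality
then gives $\sup_v\Pb(N(Y_v)>x)\leq Ce^{-cx^2}$.

Let $v_i\to v$ in $\cV$ and $\epsilon_i\to0$. The last bound shows that
$Y_{v_i}\Longrightarrow Y_v$ in $\BB$, and that the sequence
$\epsilon_iY_{v_i}$ is exponentially tight with speed $\epsilon_i^{-2}$. In
particular, the variance of every continuous linear functional of $Y_{v_i}$
converges. An exponentially tight family whose limiting logarithmic moment
generating function is finite and G\^ateaux differentiable satisfies the large
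deviation principle, with the Legendre transform as rate
\cite[Corollary~4.6.14]{DZ98}. Here this rate is $\|h\|_v^2/2$.

The set of $y\in\BB$ for which $y(u)-u^2/2$ has some point of maximum with
$|u|\geq1$ is closed, and the infimum of $\|\cdot\|_v^2$ over it is $I_v(1)$.
The set of $y$ for which all the points of maximum have $|u|>1$ is open, and
the infimum over it is the same. Indeed, let $x>1$ maximize $h(u)-u^2/2$, and
let $k>1$. Then
\[
kh(u)-u^2/2=k\,[h(u)-u^2/2]+(k-1)\,u^2/2
\]
has no point of maximum in $(-x,x)$, and we let $k\downarrow1$ and
$x\downarrow1$. The functional $\max_u[y(u)-u^2/2]$ is continuous on $\BB$. The
infimum of $\|\cdot\|_v^2$ over the set where it is $>1$, or $\geq1$, is
$R_v(1)$, because the least value of $\|h\|_v^2$ given $h(u)=a$ is $a^2/v(u)$.
Consequently,
\begin{gather*}
-2\epsilon_i^2\ln\Pb\Bigl(\bigl|\operatorname*{arg\,max}_u\,
[\epsilon_iY_{v_i}(u)-u^2/2]\bigr|>1\Bigr)\longrightarrow I_v(1),\\
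-2\epsilon_i^2\ln\Pb\Bigl(\max_u\,[\epsilon_iY_{v_i}(u)-u^2/2]>1\Bigr)
\longrightarrow R_v(1).
\end{gather*}
These limits hold for all sequences $v_i\to v$ and $\epsilon_i\to0$. So they
are continuous in $v$ and uniform on the compact set $\cV$. The process
$Y_v(x\,\cdot)/x^2$ has the law of $\epsilon Y_{v^{[x]}}$, where
$\epsilon^2=v(x)/x^4\leq4/x^2$ for $x\geq1$. Together with~\eqref{scaling},
this gives~\eqref{tails}.

By~\eqref{tails}, the variables $\xi_v$ and $\eta_v$ are unbounded, and their
tails decay at least exponentially, uniformly in $v$. The continuity of the
moments now follows from the weak continuity of $v\mapsto Y_v$ in $\BB$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{L3}]
We use the convergence of types theorem~\cite[VIII.2]{Fe71}. If two affine
normalizations of a sequence have nondegenerate limits, then these limits
differ by an increasing affine map, and the ratio of the two scales has a
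finite positive limit. Apply it along the subsequences of Lemma~\ref{L1}. We
see that $\zeta$ has all moments, and that $a_n\asymp\varphi_n$ in the first
case. We may assume that $\Ex\zeta=0$ and $\Ex\zeta^2=1$. Then for every
$v\in\cK$ we have, in law,
\[
\xi_v=a(v)\,\zeta\quad\text{in the first case},\qquad
\eta_v=a(v)^2\,\zeta+b(v)\quad\text{in the second}.
\]
The functions $a>0$ and $b$ are determined by the first two moments of $\xi_v$
or $\eta_v$. So they are continuous on the compact set $\cK$.

Put $Q(x)=-2\ln\Pb(|\zeta|>x)$ in the first case, and
$Q(x)=-2\ln\Pb(\zeta>x^2)$ in the second. By~\eqref{scaling}, $G_v(x)$ is
jointly continuous, and $G_v(kx)/G_v(x)\to1$ as $k\to1$, uniformly in $v$ and
$x$. The bounded shift $b(v)$ can therefore be neglected, and~\eqref{tails}
gives
\begin{equation}\label{Q}
Q(x)\sim G_v\bigl(a(v)\,x\bigr)\quad\text{as }x\to\infty,
\text{ uniformly in }v\in\cK .
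\end{equation}

Fix $w\in\cK$ and $k>0$. For each $x>0$, the intermediate value theorem
provides $s>0$ with $s=a(w^{[1/s]})\,x$. Apply~\eqref{Q} at $x$ and at $kx$
with $v=w^{[1/s]}\in\cK$. Since $v^{[s]}=w$, we obtain
\[
\frac{Q(kx)}{Q(x)}\sim\frac{G_v(sk)}{G_v(s)}=\frac{G_w(k)}{G_w(1)} .
\]
So $Q(kx)/Q(x)$ has a limit. This limit does not depend on $w$, and it is
multiplicative and continuous in $k$. It therefore equals $k^p$ for some $p$.
By Lemma~\ref{L2} we have $G_w(x)\asymp x^4/w(x)$ with absolute constants. This
proves~\eqref{power}, and~\eqref{growth} shows that $p\in[2,3]$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{L4}]
Write $I=I_w$ and $r(t)=w''(|t|)/2$, and let $j=-r'$ on $(0,\infty)$. By
Lemma~\ref{L2} we have $w(u)\asymp u^{2\kappa+1}$ for $u>0$. Hence $w'(0+)=0$,
the function $r$ is locally integrable, and it decreases strictly on
$(0,\infty)$ from $+\infty$ to $0$. Moreover,
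\[
\Ex[Y_w(u)Y_w(u')]=\int_0^u\!\!\int_0^{u'}r(s-t)\,\dd s\,\dd t,\qquad
r(t)=\int_0^\infty(s-|t|)_+\,(-\dd j(s)).
\]
The second formula shows that
\[
\langle f,g\rangle=\iint r(s-t)f(s)g(t)\,\dd s\,\dd t
=\int_0^\infty\Bigl[\int_\RR(f*\1_{(0,s)})(g*\1_{(0,s)})\Bigr](-\dd j(s))
\]
is a scalar product on the integrable functions $f$ with
$\langle|f|,|f|\rangle<\infty$. Denote its norm by $\|\cdot\|$. If $f$ vanishes
outside $[0,N]$, then
$\|f\|^2\geq j(2N)\int_0^{2N}\bigl(\int_0^uf\bigr)^2\dd u$. Integrating by
parts, we get for such $f$
\begin{equation}\label{mom}
\Bigl|\int t^kf(t)\,\dd t\Bigr|\leq C_{k,N}\,\|f\|,\qquad k=0,1,\ldots
\end{equation}

\emph{Step 1: the dual problem.} Fix $x>0$. We maximize
\[
\Phi_x(m)=2\int(x-t)\,m(t)\,\dd t-\|m\|^2
\]
over the functions $m\geq0$ which vanish for $t\leq0$, are nonincreasing on
$(0,\infty)$, and have $\int(1+t)\,m$ and $\|m\|$ finite. The supremum is
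positive, as small multiples of $\1_{(0,x)}$ show. If $\Phi_x(m)\geq0$, then
$\int tm\leq x\int m$, so at least half of the mass of $m$ lies in $(0,2x)$.
Hence
\[
\tfrac14\,r(2x)\Bigl(\int m\Bigr)^2\leq\|m\|^2\leq2x\int m .
\]
Thus $\int m$, $\int tm$ and $\|m\|$ are bounded along a maximizing sequence.
No mass concentrates at zero, since
$(\int_0^\epsilon m)^2\leq\|m\|^2/r(\epsilon)$. By Helly's theorem a
subsequence converges almost everywhere and in $L^1$. By Fatou's lemma its
limit $m=m_x$ is a maximizer.

Write $m(t)=\nu((t,\infty))$ for $t>0$, where $\nu$ is a nonzero measure on
$(0,\infty)$ with $\int z\,\nu(\dd z)<\infty$. Put
\[
F(u)=\int_0^u\bigl[(r*m)(t)-x+t\bigr]\,\dd t,\qquad u\geq0 .
\]
This function is continuous on $[0,\infty)$ and of class $C^1$ on $(0,\infty)$.
The variations $m+\epsilon\1_{(0,u)}$ and $(1\pm\epsilon)\,m$ give
\begin{equation}\label{KKT}
F\geq0,\qquad\int F\,\dd\nu=\|m\|^2-\int(x-t)\,m(t)\,\dd t=0 .
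\end{equation}
So $F$ and $F'$ vanish on the support of $\nu$ in $(0,\infty)$. As $F(u)>0$ for
$u\geq2x$, this support has a largest point $\Lambda=\Lambda(x)<2x$. We have
$m>0$ on $(0,\Lambda)$ and $m=0$ beyond $\Lambda$.

\emph{Step 2: $F$ vanishes on the whole of $(0,\Lambda]$.} Let
$(a,b)\subset(0,\Lambda)$ be a component of the complement of the support. For
$u\in(a,b)$ we have $(r*m)(u)=\int\nu(\dd z)\int_{u-z}^ur$. We may
differentiate twice under the integral sign, because $j$ is locally Lipschitz
and $\int z\,\nu(\dd z)<\infty$. This gives
\[
\frac{F'''(u)}{j(u)}=\int_{(0,a]}\Bigl[\frac{j(u-z)}{j(u)}-1\Bigr]\nu(\dd z)
-\int_{[b,\Lambda]}\Bigl[1+\frac{j(z-u)}{j(u)}\Bigr]\nu(\dd z).
\]
The first integral is nonincreasing in $u$, since $j$ is log-convex. The second
is nondecreasing, since $j$ is nonincreasing. So $F'''$ cannot be negative at
one point of $(a,b)$ and positive at a later one. If $a=0$, it is negative
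throughout.

Suppose that $F\not\equiv0$ on $(a,b)$. Since $F\geq0$ and $F(a)=F(b)=0$, there
are $u_1<u_2$ in $(a,b)$ with $F'(u_1)>0>F'(u_2)$. Since $F'(b)=0$, the
function $F''$ is negative at a point of $(u_1,u_2)$ and positive at a point of
$(u_2,b)$. So $F'''$ is positive somewhere between these two points, which is
impossible if $a=0$. If $a>0$, then $F'(a)=0$, and $F''$ is also positive at a
point of $(a,u_1)$. Then $F'''$ takes a negative value before a positive one,
which is again impossible. We have proved that
\begin{equation}\label{contact}
(r*m_x)(t)=x-t,\qquad0<t\leq\Lambda(x).
\end{equation}

\emph{Step 3: the dual value is $I(x)$.} Let $Z$ be the $L^2$-limit of
$\int_{(\epsilon,\infty)}Y_w\,\dd\nu$ as $\epsilon\downarrow0$. Then
$\Ex Z^2=\|m\|^2$, and the function $g(u)=\Ex[ZY_w(u)]=\int_0^ur*m$ has
$\|g\|_w=\|m\|$. It satisfies the constraint in~\eqref{obstacle}. For $u\geq0$
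this is the inequality $F\geq0$. For $u<0$ it follows from
$(r*m)(t)\leq(r*m)(0)\leq x$ for $t<0$, where the last inequality comes
from~\eqref{contact} and Fatou's lemma. Conversely, any $\tilde g$ admissible
in~\eqref{obstacle} satisfies
\[
\|\tilde g\|_w\,\|m\|\geq\lim_{\epsilon\downarrow0}
\int_{(\epsilon,\infty)}\tilde g\,\dd\nu\geq\int(xz-z^2/2)\,\nu(\dd z)=\|m\|^2,
\]
by~\eqref{KKT}. Thus $I(x)=\|m_x\|^2=\Phi_x(m_x)$. Since $I(y)\geq\Phi_y(m_x)$
for all $y>0$, with equality at $y=x$, we get
\begin{equation}\label{Iprime}
I'(x)=2\int m_x(t)\,\dd t .
\end{equation}

\emph{Step 4: an equation for $m_x$ which does not contain $r$.} Put
\[
q_x(t)=\frac{m_x(t)+m_x(\Lambda(x)-t)}{2x-\Lambda(x)} .
\]
This function is nonnegative and vanishes outside $[0,\Lambda(x)]$. As $r$ is
even, \eqref{contact} gives $r*q_x=1$ on $(0,\Lambda(x))$. By Fatou's lemma and
the strict monotonicity of $r$, we have $r*q_x<1$ on $(\Lambda(x),\infty)$. Let
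\begin{equation}\label{cap}
K(x)=\|q_x\|^2=\int q_x(t)\,\dd t=\frac{I'(x)}{2x-\Lambda(x)} .
\end{equation}

Take $x\neq y$ with $\Lambda(x)\leq\Lambda(y)$, and put $d=m_y-m_x-(y-x)\,q_x$.
Both $r*d$ and $r*(q_y-q_x)$ vanish on $(0,\Lambda(x))$. So $d$ and $q_y-q_x$
are orthogonal to $m_x$ and to $q_x$. The inequality $F\geq0$ for the value $x$
gives $\langle m_x,m_y\rangle\geq\int(x-t)\,m_y$, while
$\|m_y\|^2=\int(y-t)\,m_y$. Therefore
\[
\|d\|^2=\langle d,m_y\rangle\leq(y-x)\int m_y\,(1-r*q_x)
=(y-x)\,\langle d,q_y-q_x\rangle .
\]
If $\Lambda(x)<\Lambda(y)$, the integral is positive, which forces $y>x$. So
$\Lambda$ is nondecreasing, and for all $x<y$ we have
\[
\|q_y-q_x\|^2=K(y)-K(x),\qquad
\|m_y-m_x-(y-x)\,q_x\|\leq(y-x)\sqrt{K(y)-K(x)} .
\]
In particular $K$ is nondecreasing. By~\eqref{mom}, the moments
$M_k(x)=\int t^km_x$ are differentiable at each continuity point of $K$, with
$M_k'(x)=\int t^kq_x$.

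For $k=0$, using~\eqref{Iprime}, we obtain $K=I''/2$ at these points. Since $K$
is monotone and $I''$ is continuous, this holds everywhere. Now~\eqref{cap}
gives $2x-\Lambda(x)=2I'(x)/I''(x)=x/(1-\kappa)$, that is,
\[
\Lambda(x)=\theta x,\qquad\theta=\frac{1-2\kappa}{1-\kappa}\in(0,1).
\]
Hence, for all $x>0$ and $k\geq0$,
\begin{equation}\label{ODE}
M_k'(x)=\frac{1-\kappa}x\int\bigl[t^k+(\theta x-t)^k\bigr]\,m_x(t)\,\dd t .
\end{equation}

\emph{Step 5: identification.} Consider
\[
m_x^0(t)=c_0\,t^{-\kappa}(\theta x-t)^{1-\kappa},\qquad0<t<\theta x .
\]
Direct differentiation shows that
$\partial_xm_x^0(t)=\frac{1-\kappa}x\,[m_x^0(t)+m_x^0(\theta x-t)]$, so the
moments of $m_x^0$ also satisfy~\eqref{ODE}. Its mass is proportional to
$x^{2-2\kappa}$, and so is $M_0(x)$. Choose $c_0$ so that the two masses agree.

Let $k\geq1$, and suppose that the moments of $m_x$ and $m_x^0$ of orders less
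than $k$ agree. The difference $\Delta(x)$ of the moments of order $k$ then
satisfies
\[
x\,\Delta'(x)=(1-\kappa)\bigl(1+(-1)^k\bigr)\,\Delta(x).
\]
So $\Delta$ is a constant or a multiple of $x^{2-2\kappa}$. But
$\Delta(x)=O(x^{2-2\kappa+k})$ as $x\downarrow0$, and hence $\Delta=0$. By
induction all the moments agree, and $m_x=m_x^0$.

Finally, take $t=\Lambda(x)$ in~\eqref{contact}:
\[
c_0\int_0^\Lambda r(s)\,s^{1-\kappa}(\Lambda-s)^{-\kappa}\,\dd s
=(\theta^{-1}-1)\,\Lambda,\qquad\Lambda>0 .
\]
This is Abel's equation for $r(s)s^{1-\kappa}$. Its only locally integrable
solution is a multiple of $s^\kappa$. So $r(s)=cs^{2\kappa-1}$ for $s>0$, and
$w(u)=|u|^{2\kappa+1}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{L5}]
If $\psi(0)>0$, then $V(u)/u\to\mu(\{0\})^2>0$ by~\eqref{V}, and $\psi$ varies
slowly, so i) holds. From now on $\psi(0)=0$. Then
$\mu(\dd x)=g(x)\psi'(x)\,\dd x$ with $g$ continuous and positive on
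$[0,\delta]$. Write $[f]_u=\|f*\1_{(0,u)}\|_{L^2}$, so that $V(u)=[g\psi']_u^2$,
and put
\[
V_0(u)=[\psi']_u^2=\int_\RR[\psi(x+u)-\psi(x)]^2\,\dd x .
\]
We have $[f]_u\leq u\|f\|_{L^2}$, and $[f]_u/u\to\|f\|_{L^2}\leq\infty$ as
$u\downarrow0$. If $\psi'\in L^2$, the ratio $V/V_0$ therefore has a finite
positive limit. Otherwise $V_0(u)/u^2\to\infty$, and for every $\epsilon>0$
\[
[(g-g(0))\psi']_u\leq\epsilon\sqrt{V_0(u)}+C_\epsilon u ,
\]
so that $V\sim g(0)^2V_0$. In both cases we may replace $V$ by $V_0$.

i) Put $U(u)=\int_u^\infty\psi'^2$. The increment $\psi(x+u)-\psi(x)$ is
unimodal in $x$, with maximum $\psi(u)$ at $x=0$. For $x>0$ it lies between
$u\psi'(x+u)$ and $u\psi'(x)$. Also $\int_0^u\psi^2\geq u\psi(u)^2/3$. These
facts give
\begin{gather}
0\leq V_0(u)-u^2U(u)\leq2u\psi(u)^2,\label{c1}\\
\tfrac13\,u\psi(u)^2\leq4V_0(u)-V_0(2u)\leq2u\psi(u)^2,\label{c2}
\end{gather}
since the middle term of~\eqref{c2} equals
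$\int[\psi(x+u)-2\psi(x)+\psi(x-u)]^2\,\dd x$.

If $V_0$ varies regularly with index $2$, then $u\psi(u)^2=o(V_0(u))$
by~\eqref{c2}, and $U$ varies slowly by~\eqref{c1}. Conversely, let $U$ vary
slowly. Then $u\psi'(u)^2/2\leq U(u/2)-U(u)=o(U(u))$. Karamata's theorem gives
$\psi(u)^2=o(uU(u))$, and $V_0(u)\sim u^2U(u)$ by~\eqref{c1}.

Now let $\kappa<1/2$. Suppose that either $\psi$ varies regularly with index
$\kappa$, or $V_0$ varies regularly with index $2\kappa+1$. In the second case
$V_0(u)\asymp u\psi(u)^2$ near zero, by~\eqref{c2}. So in both cases Potter's
bound shows that $\psi_u(x)=\psi(ux)/\psi(u)$ satisfies
$\psi_u(x)\leq Cx^{\kappa'}$ for $x\geq1$ and small $u$, with some
$\kappa'<1/2$. Every sequence $u\downarrow0$ thus has a subsequence along which
$\psi_u\to\chi$ pointwise. The limit vanishes on $(-\infty,0]$, is concave and
nondecreasing on $(0,\infty)$, and has $\chi(1)=1$ and $\chi'(\infty)=0$. For
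$x\geq1$ we have $\psi_u(x+s)-\psi_u(x)\leq Csx^{\kappa'-1}$, so by dominated
convergence
\begin{equation}\label{chi}
\frac{V_0(us)}{u\psi(u)^2}\longrightarrow\int_\RR[\chi(x+s)-\chi(x)]^2\,\dd x,
\qquad s>0 .
\end{equation}
In the first case $\chi(x)=\chi_0(x):=x^\kappa\1_{\{x>0\}}$, and~\eqref{chi}
shows that $V_0$ varies regularly with index $2\kappa+1$.

In the second case the right-hand side of~\eqref{chi} is proportional to
$s^{2\kappa+1}$, as it is for $\chi_0$. The functions $f(x)=\chi(x)-\chi(x-1)$
and $f_0(x)=\chi_0(x)-\chi_0(x-1)$ belong to $L^2(0,\infty)$, and by
polarization they have proportional autocorrelations. So their Laplace
transforms have proportional moduli on the imaginary axis. The transform of $f$
is
\[
(1-e^{-z})\cdot\frac1z\cdot\frac1z\cdot
\Bigl[\chi(0+)\,z+\int_{(0,\infty)}(1-e^{-zy})\,(-\dd\chi'(y))\Bigr],
\]
and the same formula holds for $f_0$. Each of the four factors has positive
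real part in the right half-plane. A holomorphic function with positive real
part is outer, products of outer functions are outer, and an outer function is
determined up to a constant factor by its boundary modulus
\cite[Chapter~II]{Ga81}. Hence $f$ is proportional to $f_0$, and $\chi=\chi_0$.
As this holds for every limit point $\chi$, the front varies regularly with
index $\kappa$.

ii) Since $\psi'$ is unbounded, the convex function $\ln(-\psi'')$ has a
negative derivative at some point $x_0<\delta_0$. Continue it linearly beyond
$x_0$. This gives a decreasing log-convex function $\tilde\jmath$ on
$(0,\infty)$, which equals $-\psi''$ on $(0,x_0]$ and decays exponentially. Put
$k(x)=\int_x^\infty\tilde\jmath$ for $x>0$, and $\tilde V(u)=[k]_u^2$. The
difference $k-\psi'$ is constant on $(0,x_0)$ and belongs to $L^2$. Hence
$\tilde V\sim V_0$ at zero. For $u>0$,
\[
\tilde V''(u)=2\int_0^\infty k(x)\,k(x+u)\,\dd x,\qquad
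-\tilde V'''(u)=2\int_0^\infty k(x)\,\tilde\jmath(x+u)\,\dd x .
\]
The last function is decreasing, and it is log-convex by H\"older's inequality.

Let $w\in\cK$ be the limit of $w_i=\tilde V^{[s_i]}$. The functions $w_i'$,
$w_i''$ and $-w_i'''$ are nonnegative and monotone on $(0,\infty)$. So each of
them in turn is bounded on compact subsets of $(0,\infty)$, uniformly in $i$.
The functions $-w_i'''$ are also convex, hence equicontinuous on these subsets.
Thus $w_i\to w$ locally in $C^3(0,\infty)$. The function $-w'''$ is nonnegative
and nonincreasing, and it satisfies
$w'''(\frac{a+b}2)^2\leq w'''(a)\,w'''(b)$. So it either vanishes identically
or is positive and log-convex.
\end{proof}

\section{Discussion}\label{S4}

It was observed in~\cite{CDK22} that a sharper cusp improves the rate when the
model is right and worsens it when the model is wrong. Equation~\eqref{phi}
extends this observation to other fronts. Let $V(u)=u^{2H+o(1)}$. In the
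correct model, two arrival times at distance $u$ become distinguishable when
$nV(u)\asymp1$, that is, when $u^2=n^{-\gamma+o(1)}$ with $\gamma=1/H$. Under
Condition $\cQ$, the mean square error is $n^{-\gamma_*+o(1)}$ with
$\gamma_*=1/(2-H)$. Hence
\[
\frac1\gamma+\frac1{\gamma_*}=2 .
\]

The limit law is more fragile than the rate. Fix $\kappa\in(0,1/2)$ and take
\[
\psi(x)=\Bigl(\frac x\delta\Bigr)^\kappa
\Bigl[1+\epsilon\sin\ln\frac x\delta\Bigr],\qquad0<x\leq\delta .
\]
For small $\epsilon>0$ this front satisfies the shape condition of
Theorem~\ref{T3}, but neither (A) nor (B). Let the real signal have the same
front and the level $S+h$, as in Proposition~\ref{P1}. For almost every
admissible $h$, the error is still of exact order $n^{-1/(3-2\kappa)}$. Yet
neither $\hat\vartheta_n$ nor $T_n$ has a limit law, whatever the affine
normalization.

The type of the limit cannot be read from continuity or from finiteness of the
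Fisher information. Assume Condition $\cQ$, and use Lemma~\ref{L5} and its
proof. A continuous concave front with $\psi(x)\sim c/\ln(1/x)$ leads to
Chernoff's law, with $\varphi_n\asymp(n\ln^2n)^{-1/3}$. The front
$\sqrt{x/\delta}$ has infinite Fisher information and leads to the normal law,
with $\varphi_n\asymp\sqrt{(\ln n)/n}$. Condition (B) plays here the role which
the slow variation of the truncated variance plays in the central limit
theorem.

One point is not settled. For $T_n$ our classification covers all monotone
fronts. For the estimator alone, it covers all monotone fronts when the number
$\kappa$ of Theorem~\ref{T2}\,i) is $0$ or $1/2$. When $0<\kappa<1/2$, that
theorem determines the exponents of the rate and of the tail, but we identify
the limit as $\hat u_\kappa$ only under the shape condition of
Theorem~\ref{T3}. Log-convexity serves to exclude gaps in Step~2 of the proof
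of Lemma~\ref{L4}. We do not know whether a front outside this class can give
the estimator a limit law while $T_n$ has none.

\end{document}
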